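# How Far the Path-Metric Lipschitz Bound Can Be Improved: A Sharp Converse for ReLU DAG Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonon, Brisebarre, Riccietti and Gribonval bound the distance between two ReLU networks with the same weight signs by their ℓ¹-path-metric. We determine how much can be gained by any other bound that uses only weight magnitudes and does not increase when a weight is deleted from both networks. At depth $L$ and relative path-distance $\varepsilon\le 1/3$, the largest possible gain has order
$$\min\{L,\sqrt{L\ln(1/\varepsilon)}\}.$$
The limit holds at **every** pair of parameters of every DAG with ReLU and identity neurons, whatever its width. It is **attained** by a rescaling-invariant bound on networks of width two. The same rate gives the optimal loss incurred when two Markov chains are distinguished by forbidding a set of transitions.

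## 1 Introduction

Guarantees for quantization and pruning rest on inequalities of the form
$$\|R_\theta(x)-R_{\theta'}(x)\|_1\le \max(1,\|x\|_\infty)\,B(\theta,\theta'),\tag{1}$$
where $R_\theta$ is the function computed by a network with parameters $\theta$. For parameters with the same signs, Gonon et al. (2025, Theorem 4.1) proved (1) with $B$ equal to the path-metric
$$D(\theta,\theta'):=\|\Phi(\theta)-\Phi(\theta')\|_1 .$$
Here $\Phi(\theta)$ lists the products of the weights along all paths. They gave an equality case supported on one path, and asked for sharper bounds. That equality case leaves two questions open:

- Can another bound that uses only weight magnitudes be **much smaller on some networks**?
- Is there a **limit to the gain on an arbitrary network**? There are exponentially many paths, so a gain exponential in the depth is conceivable.

**Main contribution.** We answer both questions, up to universal constants, for the class of *magnitude bounds* (Definition 3.1). Set
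$$\varepsilon:=\frac{\|\Phi(\theta)-\Phi(\theta')\|_1}{\|\Phi(\theta)\|_1+\|\Phi(\theta')\|_1},\qquad \Gamma(L,\varepsilon):=\min\{L,\sqrt{L\ln(2/\varepsilon)}\}.$$
Every magnitude bound satisfies
$$B(\theta,\theta')\ \ge\ c\,\frac{\|\Phi(\theta)-\Phi(\theta')\|_1}{\Gamma(L,\varepsilon)}\tag{2}$$
at every pair with $\varepsilon>0$ (Theorem 4.1). Conversely, there is a magnitude bound that never exceeds the path-metric and gains this full factor on explicit examples (Theorem 4.2).

| Perturbation | Largest gain over the path-metric |
|---|---|
| $\varepsilon\le1/3$ fixed | $\Theta(\sqrt L)$ |
| $2^{-L}\le\varepsilon\le 1/3$ | $\Theta(\sqrt{L\ln(1/\varepsilon)})$ |
| $\varepsilon\le 2^{-L}$ | $\Theta(L)$ |

**Plan.** Section 2 discusses earlier work, and Section 3 defines the model and the competing bounds. Section 4 states the results, examines their assumptions and sketches the proofs. Section 5 treats Markov chains. Complete proofs are in the appendices.

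## 2 Related Work

### 2.1 Lipschitz bounds in parameter space

Bounds through norms of weight matrices appear in Neyshabur et al. (2018) and Gonon et al. (2023). Building on the framework of Gonon et al. (2024), Gonon et al. (2025) obtained the rescaling-invariant bound studied here. They showed that it improves on a particular earlier bound. We compare it with a whole class of bounds, one pair of parameters at a time. We know of no earlier converse of this kind.

### 2.2 Total variation between product measures and Markov chains

After normalization, a nonnegative path-lifting is the law of a Markov chain. The closest tools therefore concern total variation.

**(i) Markov chains.** Total variation is at most twice the sum of the distances between the marginals of consecutive pairs. This was stated by Daskalakis and Pan (2017) and proved by Ding et al. (2021). Feng et al. (2024) use a similar hybrid argument in their approximation scheme. We adapt that argument in Proposition 4.3, where it gives a factor of order $L$. Going below $L$ requires acting on many layers at once, which is the main work of this paper.

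**(ii) Product measures.** Kontorovich (2025) showed that $n$ marginal distances determine total variation up to a sharp factor of order $\sqrt n$. Avital et al. (2026) characterized it up to constants by a square function. Both results concern independent coordinates.

**(iii) Martingales.** Our separation of large and small increments follows the idea of Davis (1970). Lemma B.1 uses the method of deriving martingale inequalities from regret bounds (Rakhlin and Sridharan, 2017). The geometric scales in our examples are borrowed from prophet inequalities for dependent variables (Hill and Kertz, 1983).

## 3 ReLU DAGs, Path-Lifting, and Magnitude Bounds

### 3.1 Networks and paths

A network is a finite DAG without isolated neurons. Its inputs have no incoming edge, and its outputs have no outgoing edge. Each non-input neuron takes a weighted sum of its antecedents, adds a bias, and applies either ReLU or the identity. Outputs use the identity. The depth $L$ is the largest number of edges in a path.

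This is the model of Gonon et al. (2025) without max-pooling. It includes skip connections, average pooling and frozen batch normalization. Convolutions are unfolded, with one coordinate per edge.

We regard each bias as the weight of an edge from a constant input equal to $1$. All inputs, including this one, are called *sources*. Parameters are then vectors $\theta\in\mathbb R^E$ indexed by edges. A path $p$ from a source to an output still has at most $L$ edges, and
$$\Phi_p(\theta):=\prod_{e\in p}\theta_e .$$
For a vector $s\in\mathbb R^E$ we likewise write $s_p:=\prod_{e\in p}s_e$.

Throughout, $\theta_e\theta'_e\ge0$ for all $e$. We abbreviate
$$\Phi=\Phi(\theta),\quad \Phi'=\Phi(\theta'),\quad D=\|\Phi-\Phi'\|_1,\quad M=\|\Phi\|_1+\|\Phi'\|_1,\quad \varepsilon=D/M .$$

### 3.2 The best magnitude bound

Without a restriction on $B$, the best choice in (1) would be the distance between the functions themselves. We keep two features of the path-metric.

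**Definition 3.1.** Let $B$ satisfy (1) on a given architecture, for all inputs and all same-sign pairs. It is *sign-blind* if it depends only on $(|\theta|,|\theta'|)$. It is a *magnitude bound* if, in addition, it does not increase when a coordinate is set to zero in both networks. Equivalently,
$$B(s\odot\theta,s\odot\theta')\le B(\theta,\theta')\qquad\text{for all }s\in\{-1,0,1\}^E .$$

No computability or invariance is required. The class contains $D$ and every valid bound given by a weighted $\ell^q$-path-metric, with weights depending on the architecture. It also contains the usual products of row-sum or Frobenius norms. It does not contain spectral-norm bounds, which depend on signs.

Define
$$\Delta(\theta,\theta'):=\max_{s\in\{-1,0,1\}^E}\ \sup_x\ \frac{\|R_{s\odot\theta}(x)-R_{s\odot\theta'}(x)\|_1}{\max(1,\|x\|_\infty)},$$
$$N(\theta,\theta'):=\max_{s\in\{0,1\}^E}\Big|\,\|\Phi(s\odot\theta)\|_1-\|\Phi(s\odot\theta')\|_1\Big| .$$
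The quantity $N$ is the two-forward-pass estimate of Gonon et al. (2025, Section 4.2), maximized over common pruning masks.

**Lemma 3.2.** *$\Delta$ is a rescaling-invariant magnitude bound. Every magnitude bound $B$ satisfies $N\le\Delta\le B$. In particular, $\Delta\le D$.*

*Proof.* Taking $s=\mathbf 1$ gives (1) for $\Delta$. The set $\{-1,0,1\}^E$ is closed under products, so $\Delta$ is a magnitude bound. Neuron-wise rescalings preserve realizations and commute with multiplication by $s$, which gives invariance.

Applying (1) to $(s\odot\theta,s\odot\theta')$ gives $\Delta\le B$. Finally, let $s$ apply a given mask and make both parameter vectors nonnegative. At $x=\mathbf 1$, the outputs of each network then sum to its path-norm. Hence $N\le\Delta$. ∎

All these quantities depend only on magnitudes, so the proofs may assume $\theta,\theta'\ge0$. In that case
$$\Big|\sum_p s_p(\Phi_p-\Phi'_p)\Big|\le N\qquad\text{for all }s\in[0,1]^E,\tag{3}$$
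because the sum is affine in each coordinate of $s$.

## 4 A Sharp Converse to the Lipschitz Bound

**Theorem 4.1.** *There is a universal constant $C$ such that, for every network of depth $L$ and every same-sign pair with $D>0$,*
$$D\le C\,\Gamma(L,\varepsilon)\,N .$$
*Consequently, (2) holds for every magnitude bound.*

**Theorem 4.2.** *There is a universal constant $c>0$ with the following property. For all $L\ge2$ and $0<\varepsilon\le1/3$, some layered ReLU network of depth $L$ and width two has nonnegative parameters $\theta,\theta'$ such that*
$$D/M=\varepsilon\qquad\text{and}\qquad D\ge c\,\Gamma(L,\varepsilon)\,\Delta .$$

The proofs are in Appendices B and C.

### 4.1 The role of the assumptions

**Monotonicity under deletion.** This is automatic when a sign-blind bound is a convex function of $(\Phi,\Phi')$. Indeed, setting a coordinate to zero gives the midpoint between keeping it and flipping its sign.

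The assumption is also unnecessary when a sign-blind bound stays valid after the ReLUs are replaced by identities. Such a bound dominates $|\sum_p s_p(\Phi_p-\Phi'_p)|$ on $\{-1,1\}^E$, hence on $[-1,1]^E$. It therefore dominates $N$, and (2) applies.

For arbitrary sign-blind bounds we have the following result, proved in Appendix A.

**Proposition 4.3.** *One always has $D\le4LN$. If all hidden neurons are ReLU neurons, then $D\le4LB$ for every sign-blind bound $B$.*

Together with Theorem 4.2, this shows that the largest gain over all pairs is $\Theta(L)$ even without monotonicity. We have not optimized the constant in Theorem 4.1, so $4L$ is also the better numerical estimate at practical depths.

**Max-pooling.** This exclusion is necessary. Let one max-pooling neuron read $K$ inputs with unit weights, and change its outgoing weight from $1$ to $0$. Then $D=K$ and $\Delta=1$.

### 4.2 Proof sketch

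For Theorem 4.1, we construct two fractional masks in one sweep through the network. They give the same path-norm for $\theta'$, while their path-norms for $\theta$ move apart at every neuron. By (3), the total separation is at most $2N$.

Changing a mask damps the paths through it, and too much damping would destroy the distance we want to detect. We damp ordinary edges at a rate of order $1/L$, which bounds the sum of the local discrepancies by $O(LN)$. Edges with unusually large discrepancies are damped at a rate of order $1/m$, where $m\asymp\ln(2/\varepsilon)$.

A threshold, raised at each such intervention, decides which discrepancies are large. Martingale estimates show that the largest discrepancy along a path is $O(mN)$ on average, and that heavily damped paths have negligible mass. Cauchy–Schwarz then gives $\sqrt{LN\cdot mN}$.

For Theorem 4.2, we use a two-neuron block that either transmits the existing error or creates a new one, but cannot add the two. A sequence of $r$ blocks gives a gap of order $\sqrt r$. Injecting new paths at $k$ geometrically separated scales raises the gap to order $k\sqrt r$, at depth $2kr$.

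## 5 Distinguishing Markov Chains by Forbidden Transitions

An *avoidance event* specifies forbidden transitions at each time and requires that none occurs. The subadditivity inequality of Section 2.2 gives such an event with advantage $\varepsilon/(2L)$ for chains at total variation distance $\varepsilon$. The optimal order is as follows.

**Corollary 5.1.** *Let $P,P'$ be the laws of two finite, possibly time-inhomogeneous Markov chains run for $L\ge2$ steps from a common state. If their total variation distance is $\varepsilon>0$, some avoidance event $A$ satisfies*
$$|P(A)-P'(A)|\ge c\,\varepsilon/\Gamma(L,\varepsilon).$$
*For every $\varepsilon\le1/3$ this order is optimal, already with three states.*

*Proof.* Take one neuron per time and state, with the transition probabilities as weights and zero biases. Then $D=2\varepsilon$, $M=2$, and masks are avoidance events. Apply Theorem 4.1.

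For optimality, the two networks in Appendix C have equal path-norms. Normalize their path-liftings, and let a path starting at a bias wait in a third state until it enters the network. The resulting laws are products of edge weights, hence Markov chains. Every avoidance event corresponds to a mask, since forbidding a waiting transition deletes all later biases. The total variation distance is $D/M=\varepsilon$. Every advantage is at most $2N/M\le2\varepsilon\Delta/D$. ∎

## 6 Conclusion

Among magnitude bounds, the path-metric can be improved by a factor of order $\Gamma(L,\varepsilon)$ and no more. In particular, on networks without max-pooling, no such bound gains a factor that is unbounded in the width or superlinear in the depth.

Two questions remain. We do not know whether $\Delta$ can be approximated efficiently within a constant factor. For sign-blind bounds with no further assumption, we have settled the worst case over $\varepsilon$, but not the dependence on $\varepsilon$.

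# Appendices

## A Proof of Proposition 4.3

Assume $\theta,\theta'\ge0$. Put $f_e=\sum_{p\ni e}\Phi_p$, define $f'_e$ likewise, and let $\mu_e=f_e-f'_e$.

**Step 1 – The hybrid argument.** We show that $D\le2\sum_e|\mu_e|$. By continuity, we may assume in this step that all parameters are positive.

For a hidden neuron $v$ and an edge $e$ entering it, set $f_v=\sum_{e\to v}f_e$ and $K_e=f_e/f_v$. If the edges of $p$ are $e_1,\dots,e_d$, listed backward from the output, then
$$\Phi_p=f_{e_1}K_{e_2}\cdots K_{e_d}.$$
Replace the factors by their primed versions one at a time, from right to left, and sum the absolute differences over all paths. The primed factors to the right of the changed factor sum to one. When the changed edge enters a hidden neuron $v$, the factors to its left sum to $f_v$. Thus
$$D\le\sum_{e\text{ entering an output}}|\mu_e|+\sum_{v\text{ hidden}}f_v\sum_{e\to v}|K_e-K'_e| .$$
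The claim follows from
$$f_v\sum_{e\to v}|K_e-K'_e|\le\sum_{e\to v}|\mu_e|+|f_v-f'_v|\le2\sum_{e\to v}|\mu_e| .$$

**Step 2 – Masks on one level.** The level of a neuron is the length of a longest path from a source to it. Let $E_\ell$ consist of the edges entering level $\ell$, for $1\le\ell\le L$. A path uses at most one edge of $E_\ell$. Deleting $A\subseteq E_\ell$ therefore subtracts $\sum_{e\in A}\mu_e$ from the difference of the path-norms.

Compare the deletion of the edges with $\mu_e>0$ and the deletion of those with $\mu_e<0$. This gives $\sum_{e\in E_\ell}|\mu_e|\le2N$, and so $D\le4LN$.

**Step 3 – Signs on one level.** Suppose all hidden neurons are ReLU neurons, and take $x=\mathbf 1$. Give each $e\in E_\ell$ a sign $\sigma_e$ with $\sigma_e\mu_e=|\mu_e|$, and leave the other edges nonnegative. All later ReLUs receive nonnegative inputs. The sum of the outputs is therefore
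$$c_\ell+\sum_{v\text{ at level }\ell}\rho_v\Big(\sum_{e\to v}\sigma_ef_e\Big),$$
where $\rho_v$ is the activation of $v$ and $c_\ell$ does not depend on $\sigma$.

Subtract the same expression with $-\sigma$, and then subtract the corresponding difference for $\theta'$. Since $\rho_v(z)-\rho_v(-z)$ equals $z$ for ReLU and $2z$ for an output, the result is at least $\sum_{e\in E_\ell}|\mu_e|$. By sign-blindness it is at most $2B$. Step 1 gives $D\le4LB$. ∎

## B Proof of Theorem 4.1

Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

**Lemma B.1.** *On a finite filtered probability space, let $z_1,\dots,z_T\ge-1$ be adapted, with $\mathbb E[z_j\mid\mathcal F_{j-1}]\ge0$. Then*
$$\mathbb E\Big(1-\prod_j(1+z_j)\Big)_+\le4\,\mathbb E\Big(\sum_jz_j^2\Big)^{1/2}.$$

*Proof.* Let $Q_j=(\sum_{i\le j}z_i^2)^{1/2}$. We first note that
$$\Big(1-\prod_j(1+z_j)\Big)_+\le\Big(\sum_jz_j\Big)_-+2Q_T .$$
This is immediate if $Q_T\ge1/2$. Otherwise $\ln(1+z_j)\ge z_j-z_j^2$ for all $j$, so the product is at least $1+\sum_j z_j-Q_T^2$.

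Set $w_1=0$, and let $w_{j+1}$ be the projection of $w_j-z_j/Q_j$ onto $[0,1]$, with $0/0=0$. For every $w\in[0,1]$,
$$2(w_j-w)z_j\le Q_j\big[(w_j-w)^2-(w_{j+1}-w)^2\big]+z_j^2/Q_j .$$
By summation by parts, the first terms on the right sum to at most $Q_T$. The second terms sum to at most $2Q_T$, because $z_j^2/Q_j\le2(Q_j-Q_{j-1})$. Taking $w\in\{0,1\}$ gives
$$\Big(\sum_j z_j\Big)_-\le\tfrac32Q_T-\sum_jw_jz_j .$$
Each $w_j$ is nonnegative and predictable, so the last sum has nonnegative expectation. ∎

*Proof of Theorem 4.1.*

**Step 1 – Reductions.** By continuity, assume all parameters are positive. Add a vertex $o$ and an edge from each output to $o$, with weight one in both networks. Paths now have at most $T:=L+1$ edges. Inequality (3) still holds, since deleting a new edge has the same effect as deleting all edges entering its output neuron.

Proposition 4.3 gives $N>0$. Set
$$m=\ln(76/\varepsilon)>1,\qquad \eta=mN/M .$$
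We will prove
$$D\le2\cdot10^4\sqrt{mT}\,N.\tag{4}$$
Since $m\le7\ln(2/\varepsilon)$ and $T\le2L$, inequality (4) and $D\le4LN$ together imply the theorem. If $m>T$, then (4) already follows from $D\le4LN$. So assume $m\le T$.

**Step 2 – Construction of two masks.** We define masks $s,\tilde s$ and thresholds $h_v$ in topological order. For a vertex $v$, consider the sum of the weight products over all paths from a source to $v$. Denote it by $n_v,\tilde n_v,n'_v,\tilde n'_v$ for the parameters $s\odot\theta$, $\tilde s\odot\theta$, $s\odot\theta'$, $\tilde s\odot\theta'$, respectively. At a source these sums equal one, and we set $h_v=\sqrt\eta$. The construction will maintain $n'_v=\tilde n'_v$.

Fix a non-source vertex $v$. In this step, all sums run over its incoming edges $e=u\to v$. Let $a,a'$ be the probability vectors with
$$a_e\propto\theta_e\tilde n_u,\qquad a'_e\propto\theta'_en'_u .$$
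Define
$$y_e=\frac{a'_e}{a_e}-1,\qquad \lambda_v=\sum_ea_eh_u^2,$$
$$I_e=\mathbf 1\big\{|a_e-a'_e|>a_eh_u^2+a'_e\lambda_v\big\},\qquad q_v=\sum_ea'_eI_e .$$
Thus $y_e$ is the local discrepancy, and $I_e$ marks the large ones. Put
$$k_e=\frac18\Big(\frac1T+\frac{I_e}m\Big),\qquad k_e^\pm=k_e\mathbf 1\{\pm y_e>0\},\qquad\kappa^\pm=\sum_ea'_ek_e^\pm,$$
and choose
$$s_e=1-k_e^--\kappa^+,\qquad\tilde s_e=1-k_e^+-\kappa^- .$$
Both values lie in $[1/2,1]$. Moreover,
$$Z':=\sum_ea'_es_e=\sum_ea'_e\tilde s_e=1-\kappa^+-\kappa^-,$$
so $n'_v=\tilde n'_v$. Set $Z=\sum_ea_e\tilde s_e$. Since $a_e<a'_e$ whenever $k_e^+>0$, we have $Z'\le Z\le1$. Let
$$P_e=\frac{s_ea_e}Z=\frac{s_e\theta_e\tilde n_u}{\tilde n_v},\qquad P'_e=\frac{s_ea'_e}{Z'}=\frac{s_e\theta'_en'_u}{n'_v}.$$
We finish the construction at $v$ by setting
$$\xi_e=\sqrt{1+I_e+q_v},\qquad h_v=\sum_eP_e\xi_eh_u .$$

We record four consequences. First,
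$$\sum_eP'_e=1,\qquad P'_e\ge(1+y_e)P_e,\qquad a_e/2\le P_e\le a_e/Z.\tag{5}$$
Next, the identities $\sum_ea'_e(\tilde s_e-s_e)=0$ and $\sum_e(a_e-a'_e)=0$ give
$$g_v:=1-\sum_eP_e=\frac1Z\sum_e(a_e-a'_e)(\tilde s_e-s_e)=\frac1Z\sum_ek_e|a_e-a'_e|\tag{6}$$
and
$$\sum_eP_ey_e=\frac1Z\sum_ek_e^-(a_e-a'_e)\ge0.\tag{7}$$
Finally, $1-s_e\le\frac1{4T}+\frac{I_e+q_v}{8m}$. Use $1-t\ge\exp(-2t)$ on $[0,1/2]$ and $1+t\ge\exp(t/2)$ on $[0,2]$ to obtain
$$s_e\ge\exp\Big(-\frac1{2T}\Big)\,\xi_e^{-1/m}.\tag{8}$$

**Step 3 – A backward walk.** Start at $v_0=o$. From a non-source vertex $v$, cross the edge $e=u\to v$ backward with probability $P_e$. With the remaining probability $g_v$, move to a cemetery state. Sources and the cemetery are absorbing, and the walk is absorbed by time $T$. Let $(\mathcal F_j)$ be its natural filtration.

Set $h=0$ at the cemetery, and $\lambda=g=0$ at all absorbing states. Write $y_j,I_j,\xi_j$ for the values on the edge crossed at step $j$. If no edge is crossed, these values are $0,0,1$.

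Let $\nu=\tilde n_o\le M$. By telescoping, every complete path $p$ satisfies
$$\nu\,\mathbb P(p)=s_p\Phi_p.\tag{9}$$
The probability $\pi$ of reaching the cemetery equals $\mathbb E\sum_jg_{v_j}$. By (9), (3) and $n'_o=\tilde n'_o$,
$$\nu\pi=\tilde n_o-n_o=(\tilde n_o-\tilde n'_o)-(n_o-n'_o)\le2N.\tag{10}$$
Equations (5) and (6) give $g_v\ge\sum_eP_ek_e|y_e|$. Hence
$$\nu\,\mathbb E\sum_j|y_j|\le16TN,\qquad \nu\,\mathbb E\sum_jI_j|y_j|\le16mN.\tag{11}$$

**Step 4 – Control of the thresholds.** Write $H_j=h_{v_j}$. By construction, $\mathbb E[\xi_jH_j\mid\mathcal F_{j-1}]=H_{j-1}$. Therefore
$$X_j=H_0+\sum_{i\le j}(\xi_iH_i-H_{i-1})$$
is a martingale. It satisfies $X_j\ge H_j\ge0$, because $\xi_i\ge1$. Orthogonality of its increments gives
$$V:=\mathbb EX_T^2=H_0^2+\sum_j\mathbb E(\xi_j^2H_j^2-H_{j-1}^2)=\mathbb EH_T^2+\mathbb E\sum_j(\xi_j^2-1)H_j^2 .$$
We have $H_T^2\le\eta$. At a non-source vertex $v$, the definition of $I_e$, together with (5) and (6), gives
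$$\sum_eP_e(I_e+q_v)h_u^2\le\frac1Z\sum_eI_e(a_eh_u^2+a'_e\lambda_v)\le\frac1Z\sum_eI_e|a_e-a'_e|\le8mg_v .$$
Thus $V\le\eta+8m\pi$, and (10) yields
$$\nu V\le17mN.\tag{12}$$

Doob's $L^2$ inequality gives $\mathbb E\max_jH_j^2\le4V$. Since $a_e\le2P_e$, we also have
$$\lambda_{v_{j-1}}\le2\,\mathbb E[\xi_j^2H_j^2\mid\mathcal F_{j-1}]=2H_{j-1}^2+2\,\mathbb E[(X_j-X_{j-1})^2\mid\mathcal F_{j-1}] .$$
Bounding the largest conditional variance by the sum of all of them gives $\mathbb E\max_j\lambda_{v_j}\le10V$. So $U:=\max_jH_j^2+\max_j\lambda_{v_j}$ satisfies
$$\nu\,\mathbb EU\le14\nu V\le238mN.\tag{13}$$

**Step 5 – The mask retains a constant fraction of the distance.** The process $H_j\prod_{i\le j}\xi_i$ is also a martingale. With $\xi_p=\prod_{e\in p}\xi_e$, this gives
$$\sqrt\eta\sum_p\mathbb P(p)\,\xi_p=H_0\le\sqrt V .$$
By (9) and (12),
$$\sum_ps_p\xi_p\Phi_p\le\nu\sqrt{V/\eta}\le\sqrt{17}\,M .$$
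Inequality (8) gives $s_p\ge\exp(-1/2)\,\xi_p^{-1/m}$. If $\xi_p>\exp(m)$, it follows that $s_p\xi_p\ge\exp(m-3/2)$. These paths therefore have total $\Phi$-mass at most
$$\sqrt{17}\exp(3/2-m)\,M\le\frac{19\,\varepsilon M}{76}=\frac D4 .$$
Every other path has $s_p\ge\exp(-3/2)$.

Set $S=\sum_ps_p(\Phi_p-\Phi'_p)_+$. Using (3) with the all-ones mask,
$$D\le2\sum_p(\Phi_p-\Phi'_p)_++N\le\frac D2+2\exp(3/2)\,S+N .$$
Hence
$$D\le18S+2N.\tag{14}$$

**Step 6 – The retained distance is small.** We have $s_p\Phi'_p=n'_o\prod_{e\in p}P'_e$, and the products $\prod_{e\in p}P'_e$ sum to one. Also $|\nu-n'_o|=|\tilde n_o-\tilde n'_o|\le N$. By (5) and (9),
$$S\le N+\nu\,\mathbb E\Big(1-\prod_j(1+y_j)\Big)_+ .$$
Put $z_j=y_j\mathbf 1\{\lambda_{v_{j-1}}\le1/2\}$. The indicator is predictable, so (7) shows that Lemma B.1 applies to $z$. The sequences $z$ and $y$ differ with probability at most $\mathbb P(U>1/2)\le2\,\mathbb EU$.

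Suppose that $I_j=0$ and $\lambda_{v_{j-1}}\le1/2$. The definition of $I_j$ then gives
$$|y_j|\le H_j^2+(1+y_j)\lambda_{v_{j-1}}\le U+|y_j|/2,$$
so $|y_j|\le2U$. Consequently,
$$\Big(\sum_jz_j^2\Big)^{1/2}\le\sum_jI_j|y_j|+\Big(2U\sum_j|y_j|\Big)^{1/2}.$$
Lemma B.1, Cauchy–Schwarz, (11) and (13) now give
$$S\le N+476mN+4\Big(16mN+\sqrt{2\cdot238\cdot16}\,\sqrt{mT}\,N\Big)\le900\sqrt{mT}\,N,$$
where we used $1\le m\le T$. Together with (14), this proves (4). ∎

## C Proof of Theorem 4.2

**Step 1 – The networks.** Fix integers $k,r\ge1$. Start from the scalar input $u_0=x$, and compose $kr$ blocks
$$u_i=\operatorname{ReLU}\Big(\operatorname{ReLU}\big(\tfrac{1+\delta_i}2u_{i-1}\big)+\operatorname{ReLU}\big(\tfrac{1-\delta_i}2u_{i-1}\big)+b_i\Big),$$
omitting the outer ReLU at the output.

For $0\le j<k$, *stage $j$* consists of the blocks $jr<i\le(j+1)r$. In this stage take $\delta_i=2^{-j}/\sqrt r$. Set $b_{jr}=2^{j-1}$ for $1\le j<k$, and set all other biases to zero. This defines $\theta$. To obtain $\theta'$, replace each $\delta_i$ by $-\delta_i$.

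The two branch weights of a block sum to one. The total path mass entering stage $j$ is therefore $2^j$ in both networks, and $M=2^k$.

**Step 2 – Errors cannot accumulate.** Apply any $s\in\{-1,0,1\}^E$ to both networks, and put $t=\max(1,|x|)$. The values $u,u'$ entering a block of stage $j$ have absolute value at most $2^jt$. They are either both nonnegative or both equal to $x$.

Hence the signs, masks and inner ReLUs multiply the two branches by coefficients $\alpha,\beta\in\{-1,0,1\}$ that are the same in both networks. The bias cancels, and the difference of the outer pre-activations is
$$\frac{\alpha+\beta}2\,(u-u')+\frac{\alpha-\beta}2\,\delta_i(u+u').$$
Since $|\alpha+\beta|+|\alpha-\beta|\le2$, its absolute value is at most $\max\{|u-u'|,\,2t/\sqrt r\}$. The outer activation is 1-Lipschitz, so induction gives
$$\Delta\le2/\sqrt r.\tag{15}$$

**Step 3 – The path-metric accumulates.** Let $\omega_1,\dots,\omega_r$ be independent uniform signs, and let $J=|\sum_i\omega_i|$. For $0<\delta\le1/\sqrt r$,
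$$\Big|\prod_i(1+\delta\omega_i)-\prod_i(1-\delta\omega_i)\Big|=(1-\delta^2)^{(r-J)/2}\big[(1+\delta)^J-(1-\delta)^J\big]\ge2\exp(-1/2)\,\delta J .$$
For $J\ge1$ this uses $(1-1/r)^{r-1}\ge\exp(-1)$, with $0^0=1$. Since $\mathbb EJ^2=r$ and $\mathbb EJ^4\le3r^2$, Hölder's inequality gives $\mathbb EJ\ge\sqrt{r/3}$. The expectation of the left side is thus at least $\frac23\delta\sqrt r$.

Now consider the paths that start immediately before stage $j$. For $j=0$ they start at the input and have mass one. For $j\ge1$ they start at the bias $b_{jr}$ and have mass $2^{j-1}$. These families are disjoint.

Group each family according to its $r$ branch choices in stage $j$. The weights of the later choices sum to one in both networks. By the triangle inequality, the family contributes at least its mass times $\frac23\,2^{-j}$ to $D$. Hence
$$D\ge\frac23+\frac{k-1}3=\frac{k+1}3.\tag{16}$$

**Step 4 – Choice of parameters.** Take
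$$k=\min\Big\{\lfloor L/2\rfloor,\ 1+\Big\lfloor\log_2\frac1{3\varepsilon}\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac L{2k}\Big\rfloor\ge\frac L{4k}.$$
Extend the network to depth $L$ by a chain of neurons with unit weights and zero biases, using ReLU at every hidden neuron. This preserves (15) and (16).

We have $D/M\ge2^{1-k}/3\ge\varepsilon$. Adding a suitable common nonnegative bias at the output makes $D/M=\varepsilon$, without changing $D$ or $\Delta$. Finally,
$$\frac D\Delta\ge\frac{k\sqrt r}6\ge\frac{\sqrt{kL}}{12}.$$
Since $k$ is at least a universal constant times $\min\{L,\ln(2/\varepsilon)\}$, this is at least $c\,\Gamma(L,\varepsilon)$. ∎
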